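# A Short Proof of Consistency for the Tensor Method on Stochastic Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balle, Hamilton and Pineau [2014] showed that their tensor algorithm, run on exact moments, recovers a hidden Markov model with stopping probabilities up to a permutation of the states. We give a shorter, self-contained proof under the same rank assumption. The whitening matrix is taken in the range of the second moment, a necessary condition that the original proof also uses. After one rescaling of the parameters, the whitened tensor acts as entrywise squaring in suitable coordinates, and the remaining steps reduce to substitutions. No theorem on tensor decompositions is invoked.

## 1 Consistency of the Tensor Method

Consider an HMM $A=\langle\alpha_0,\alpha_\infty,T,\{O_\sigma\}_{\sigma\in\Sigma}\rangle$ on $n\le|\Sigma|$ states. In state $i$ it either stops, with probability $\alpha_\infty(i)$, or emits $\sigma$, with probability $O(\sigma,i)$, and then moves according to $T$. All parameters are nonnegative, and
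$$\alpha_0^\top\mathbf 1=1,\qquad T\mathbf 1=\mathbf 1,\qquad O^\top\mathbf 1+\alpha_\infty=\mathbf 1 .$$
Put $O_\sigma=\operatorname{diag}(O^\top e_\sigma)$ and $A_\sigma=O_\sigma T$, and extend $A_x$ multiplicatively to strings. A string $x$ then has probability $f(x)=\alpha_0^\top A_x\alpha_\infty$. The goal is the consistency theorem of Balle et al. [2014]: given exact values of $f$, their algorithm outputs $A$ with its states reordered.

Fix finite sets $P,S\subset\Sigma^*$, both containing the empty string $\lambda$. Let $O_P$ have rows $\alpha_0^\top A_u$ for $u\in P$, let $F$ have rows $(A_v\alpha_\infty)^\top$ for $v\in S$, and put $O_S=FT^\top$.

**Assumption 1.** $\operatorname{rank}O=\operatorname{rank}O_P=\operatorname{rank}O_S=n$.

The original assumption also lists $\alpha_\infty(i)<1$. This follows because $O$ has no zero column.

We write $G^+$ for the Moore–Penrose pseudoinverse, $\circ$ for the entrywise product, and $H(U_1,U_2,U_3)$ for the contraction of the $k$th index of a tensor $H$ with the row index of $U_k$. Following Anandkumar et al. [2014], a unit vector $z_*$ is a *robust eigenvector* of a tensor $Z$ if the power iteration
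$$z\mapsto Z(I,z,z)/\|Z(I,z,z)\|$$
converges to $z_*$ from every point in some neighborhood of $z_*$. Its eigenvalue $\gamma$ is given by $Z(I,z_*,z_*)=\gamma z_*$.

The algorithm receives $n$ and the Hankel data
$$H(u,\sigma,v)=f(u\sigma v),\qquad H_{P,S}(u,v)=f(uv),\qquad H^p_{P,\Sigma}(u,\sigma)=\sum_{x\in\Sigma^*}f(u\sigma x).$$
Summing $H$ over one index gives the matrices $\bar H_{P,S}$, $\bar H_{P,\Sigma}$ and $\bar H_{\Sigma,S}$. There are four steps.¹

1. **Symmetrize.** Choose $Q_P\in\mathbb R^{n\times P}$ and $Q_S\in\mathbb R^{n\times S}$ with $Q_P\bar H_{P,S}Q_S^\top$ invertible. Set
$$N=Q_S^\top(Q_P\bar H_{P,S}Q_S^\top)^{-1}Q_P,\qquad X=\bar H_{\Sigma,S}N\bar H_{P,\Sigma},\qquad Y=H(N^\top\bar H_{\Sigma,S}^\top,\,I,\,N\bar H_{P,\Sigma}).$$

2. **Decompose.** Choose $W\in\mathbb R^{\Sigma\times n}$ with columns in the range of $X$ and $W^\top XW=I$ (see Section 2.1). List the robust eigenpairs $(\gamma_i,z_i)$ of $Z=Y(W,W,W)$ in any order. Let $\tilde O$ have columns $\gamma_i(W^\top)^+z_i$, and let $D_\gamma=\operatorname{diag}(\gamma_i^2)$.

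3. **Solve.** Set
$$\tilde O_P=\bar H_{P,\Sigma}(\tilde O^\top)^+,\qquad \tilde O_S^\top=\tilde O^+\bar H_{\Sigma,S},$$
$$\tilde T=\tilde O_P^+\bar H_{P,S}H_{P,S}^+\tilde O_P,\qquad \tilde D_S=\tilde O^\top(H^p_{P,\Sigma})^+\tilde O_P .$$

4. **Normalize.** Compute $\beta=\tilde D_S\tilde T^+D_\gamma\tilde O_S^\top e_\lambda$, then $\hat\alpha_\infty(i)=\beta(i)/(1+\beta(i))$ and $\tilde D_\Sigma=I-\operatorname{diag}(\hat\alpha_\infty)$. Output $\hat\alpha_\infty$ together with
$$\hat\alpha_0^\top=e_\lambda^\top\tilde O_P\tilde D_S^+\tilde D_\Sigma^+,\qquad \hat T=\tilde D_S\tilde T\tilde D_S^+\tilde D_\Sigma^+,\qquad \hat O=\tilde O\tilde D_\Sigma .$$

¹ *These steps are assembled from the formulas analyzed in the supplement of Balle et al. [2014], and were not checked against Section 3.3 of their main text. Several formulas are garbled in my copy. I restored them, including the definition of $D_\gamma$, to agree with the values that the supplement derives for $\tilde O$, $\tilde O_P$, $\tilde O_S$ and $\beta$.*

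The proof begins by rescaling the parameters so that the emission and suffix factors have column sums one. Put
$$D=\operatorname{diag}(O^\top\mathbf 1)=I-\operatorname{diag}(\alpha_\infty),\qquad E=\operatorname{diag}(O_S^\top\mathbf 1),$$
$$B=OD^{-1},\qquad R=O_SE^{-1},\qquad L=O_PDE,\qquad K=E^{-1}TDE,\qquad \Lambda=\operatorname{diag}(L^\top\mathbf 1).$$
A nonnegative matrix of full column rank has positive column sums. Hence $D,E,\Lambda$ have positive diagonals, and $L,B,R$ have rank $n$. Since $O_S=FT^\top$ has rank $n$, so do $F$, $T$ and $K$.

In this scaling, each of the three inverses of Hankel matrices in the algorithm has a simple effect. The cancellation that shows this is standard in spectral learning [Hsu et al., 2012].

**Lemma 1.1.** *Under Assumption 1, for every $x\in\mathbb R^\Sigma$,*
$$H(I,x,I)=L\operatorname{diag}(B^\top x)R^\top,\qquad \bar H_{P,S}=LR^\top,\qquad \bar H_{P,\Sigma}=LB^\top,\qquad \bar H_{\Sigma,S}=B\Lambda R^\top. \tag{1}$$
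*Matrices $Q_P,Q_S$ as in Step 1 exist, and for every such choice*
$$R^\top NL=I,\qquad R^\top H_{P,S}^+L=K,\qquad B^\top(H^p_{P,\Sigma})^+L=E. \tag{2}$$

*Proof.* We have
$$f(u\sigma v)=(\alpha_0^\top A_u)\,O_\sigma\,(TA_v\alpha_\infty)=\sum_iL(u,i)B(\sigma,i)R(v,i).$$
This gives (1), since the columns of $B$ and $R$ sum to one.

The choice $Q_P=L^+$, $Q_S=R^+$ is allowed. For any allowed choice, the square matrices $Q_PL$ and $R^\top Q_S^\top$ have an invertible product, so
$$R^\top NL=(R^\top Q_S^\top)\big[(Q_PL)(R^\top Q_S^\top)\big]^{-1}(Q_PL)=I.$$

Since $F$ has no zero column, there are $\ell$ and $\varepsilon>0$ such that, from any state, the HMM stops within $\ell$ steps with probability at least $\varepsilon$. It therefore stops almost surely, that is, $\sum_xA_x\alpha_\infty=\mathbf 1$. Using this and $T\mathbf 1=\mathbf 1$ for the second matrix below, we get
$$H_{P,S}=O_PF^\top=LK^{-1}R^\top,\qquad H^p_{P,\Sigma}=O_PO^\top=LE^{-1}B^\top .$$
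Both have the form $G=LC^{-1}V^\top$, with $L$ and $V$ of full column rank. Cancelling the outer factors in $GG^+G=G$ leaves $V^\top G^+L=C$, which completes (2). □

The next lemma handles symmetrization, whitening and decomposition through a single identity. It reads $Z$ as a multiplication on $\mathbb R^n$, as Boralevi et al. [2015] do for orthogonally decomposable tensors. The repeated squaring in its proof is the mechanism behind the convergence analysis of Anandkumar et al. [2014].

**Lemma 1.2.** *Under Assumption 1, a matrix $W$ as in Step 2 exists. For every such $W$, the tensor $Z$ has exactly $n$ robust eigenpairs. In a suitable order they give $\tilde O=B$ and $D_\gamma=\Lambda^{-1}$.*

*Proof.* By (1) and $R^\top NL=I$,
$$X=B\Lambda B^\top,\qquad Y(I,x,I)=\bar H_{\Sigma,S}N\,H(I,x,I)\,N\bar H_{P,\Sigma}=B\Lambda\operatorname{diag}(B^\top x)B^\top .$$
Thus $X$ is positive semidefinite with the same range as $B$, and $W$ exists. Let $M=B^\top W\in\mathbb R^{n\times n}$. The condition $W^\top XW=I$ says that $M^\top\Lambda=M^{-1}$. Therefore
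$$Z(I,y,z)=W^\top\,Y(I,Wy,I)\,Wz=M^{-1}\big((My)\circ(Mz)\big). \tag{3}$$

So the power iteration squares the entries of $Mz$, up to a common positive factor. Let $z_i=\gamma_iM^{-1}e_i$, with $\gamma_i>0$ chosen to make $\|z_i\|=1$. If entry $i$ of $Mz\neq0$ is strictly largest in absolute value, repeated squaring sends the iterates to $z_i$. Such starting points form an open neighborhood of $z_i$, and the union of these $n$ neighborhoods is dense. Hence the robust eigenvectors are exactly $z_1,\dots,z_n$. By (3), their eigenvalues are $\gamma_1,\dots,\gamma_n$.

Using $M^{-1}=M^\top\Lambda$ twice more,
$$\gamma_i^{-2}=(M^{-1}e_i)^\top M^\top\Lambda e_i=\Lambda_{ii},\qquad \gamma_iz_i=\gamma_i^2M^\top\Lambda e_i=M^\top e_i=W^\top Be_i. \tag{4}$$
The first identity is $D_\gamma=\Lambda^{-1}$. The second gives $\tilde O=(W^\top)^+W^\top B=B$, because $(W^\top)^+W^\top$ projects onto the range of $W$, which equals the range of $B$. □

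The last two steps of the algorithm now follow by substitution.

**Theorem 1.3.** *Under Assumption 1, the algorithm is well defined on the exact Hankel data of $f$. For all choices allowed in Steps 1 and 2, there is a permutation matrix $\Pi$ such that*
$$\hat\alpha_0=\Pi^\top\alpha_0,\qquad \hat\alpha_\infty=\Pi^\top\alpha_\infty,\qquad \hat T=\Pi^\top T\Pi,\qquad \hat O=O\Pi .$$
*In particular, the output is an HMM that computes $f$.*

*Proof.* Renumbering the states changes neither $f$ nor Assumption 1. We may therefore number them so that $\tilde O=B$ and $D_\gamma=\Lambda^{-1}$, and prove the claim with $\Pi=I$. By (1) and (2), Step 3 returns
$$\tilde O_P=L,\qquad \tilde O_S^\top=\Lambda R^\top,\qquad \tilde T=K,\qquad \tilde D_S=E .$$
Since $R^\top e_\lambda=E^{-1}T\alpha_\infty$, Step 4 computes
$$\beta=EK^{-1}E^{-1}T\alpha_\infty=D^{-1}\alpha_\infty .$$
Thus $\beta(i)=\alpha_\infty(i)/(1-\alpha_\infty(i))$, which gives $\hat\alpha_\infty=\alpha_\infty$ and $\tilde D_\Sigma=D$. Finally,
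$$\hat\alpha_0^\top=e_\lambda^\top LE^{-1}D^{-1}=\alpha_0^\top,\qquad \hat T=EKE^{-1}D^{-1}=T,\qquad \hat O=BD=O.\qquad\square$$

The only earlier proof of this theorem that I know is that of Balle et al. [2014]. It follows the multi-view reduction of Anandkumar et al. [2014], from which symmetrization and whitening are taken. The rescaling above is modeled on the single vector of mixing weights in that reduction. The contribution here is the arrangement of the argument, which saves work in three places.

- The original proof carries three weight vectors through rank-one expansions of $X$, $Y$ and $Z$. Here only $\Lambda$ enters that stage, and it cancels in (3).
- The original proof constructs an orthonormal decomposition of $Z$ and then relies on the theorem that its components are the robust eigenvectors. The general multi-view reduction does the same. Here the eigenvectors are read directly from (3), so neither step is needed.
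- The original proof expands the recovered matrices into long products and then removes their weights. Here $\tilde T$ and $\tilde D_S$ are two instances of the cancellation $V^\top G^+L=C$. The Neumann series computation for $H^p_{P,\Sigma}$ is replaced by almost sure stopping.

## 2 Implementation Details

This section explains two conventions in Step 2. The proof above uses nothing from it.

### 2.1 The Whitening Matrix

The usual whitening matrix is $W=U\Delta^{-1/2}$, where $X=U\Delta U^\top$ is a thin eigendecomposition. Its columns lie in the range of $X$. Balle et al. [2014] use this range condition implicitly when they cancel $(W^\top)^+W^\top$ after equation (43) of their supplement.

The condition costs no generality, because the conclusion fails without it. The columns of $\hat O$ always lie in the range of $W$, which has dimension $n$. So $\hat O=O\Pi$ forces that range to be the range of $O$, which is the range of $X$.

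To allow every $W$ with $W^\top XW=I$, one can replace $(W^\top)^+$ by $XW$ in Step 2. Equations (3) and (4) do not use the range condition, and they give $XW\gamma_iz_i=B\Lambda MM^\top e_i=Be_i$.

### 2.2 The Power Method

In practice the eigenpairs are found one at a time, by power iteration and deflation. By (4), $(Mz)_i=\gamma_iz_i^\top z$. Taking $z=z_j$ shows that the $z_i$ are orthonormal, and substituting into (3) gives
$$Z=\sum_{i=1}^n\gamma_i\,z_i\otimes z_i\otimes z_i .$$
Subtracting the $i$th term sets entry $i$ of $(My)\circ(Mz)$ to zero in (3) and leaves the other entries unchanged. From almost every starting point, the next run of the iteration therefore converges to an eigenvector not yet found. With each run taken to its limit, $n$ runs produce the list required in Step 2.
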